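# Sharp Memory Thresholds for Attaining the Capacity and the Minimax Redundancy of the Binomial and Multinomial Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity $C(n)$ of the binomial channel with $n$ trials is also the minimax redundancy of Bernoulli sources, and both are attained by counting successes. We determine how many memory states are needed when the trials are read once by a machine that has a clock and knows $n$. We treat every fixed alphabet size $d+1$, with $d=1$ the binomial case.

The two meanings of $C(n)$ have different memory costs. A receiver comes within $o(1)$ of capacity if and only if its number of states grows faster than $n^{d/2}$. A sequential coder comes within $o(1)$ of the minimax redundancy if and only if it has at least $(1-o(1))\binom{n+d}{d}$ states. Thus, no fixed fraction of the types can be discarded. For $d=1$, we also find the cost just below this threshold: with $(1-\varepsilon)n$ states, the least excess redundancy is asymptotic to $\varepsilon^4/(3\pi^2)$ as $n\to\infty$ and then $\varepsilon\to0$. The coding converses follow from a weak-type inequality that holds for every finite-state machine.

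## I. Introduction

Let $\mathcal X=\{x\in[0,1]^d:\sum_a x_a\le1\}$ and $x_0=1-\sum_{a\ge1}x_a$. Given an input $x\in\mathcal X$, the trials $Z_1,\dots,Z_n$ are independent. Each equals the unit vector $\mathbf e_a$ with probability $x_a$ and equals $0$ with probability $x_0$. With $Y_t=Z_1+\dots+Z_t$, the capacity is
$$C(n)=\max_{P_X}I(X;Y_n).$$
The case $d=1$ is the binomial channel, a model for particle-based communication [3]. By the redundancy–capacity theorem, $C(n)$ is also the minimax redundancy of memoryless sources, which Xie and Barron [4] evaluated up to $o(1)$.

Recent work asks how complex the transmitter must be to attain capacity. For $d=1$, Baniasadi, Favano, Barletta and Dytso [1] proved that the optimal input has $\Omega(\sqrt{n\log\log n})$ mass points; see also [2]. Results for Gaussian and Poisson channels appear in [5], [6].

This paper asks the corresponding question at the output. An *$S$-state machine* starts in a fixed state $M_0$ and updates
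$$M_t=f_t(M_{t-1},Z_t)\in\{1,\dots,S\},$$
where $f_t$ may depend on $t$ and $n$. Used as a *receiver*, it reports $M_n$. Used as a *coder*, it assigns the law $q_t(M_t)\in\mathcal X$ to the next trial. Define
$$C(n,S)=\sup_{P_X,\,f}I(X;M_n),\qquad R(n,S)=\inf_{f,\,q}\ \sup_{x\in\mathcal X}\ \sum_{t=0}^{n-1}\mathbb E_x\,\mathsf D\big(x\,\|\,q_t(M_t)\big).$$
Then $C(n,S)\le C(n)\le R(n,S)$. Both are equalities once $S$ reaches the number of types,
$$\tau_n=\binom{n+d}{d}\sim\frac{n^d}{d!}.$$

Finite-memory inference goes back to Cover [7] and is surveyed in [8]. Leighton and Rivest [9] studied the long-run error of time-invariant estimators. The closest work on coding is by Rajwan and Feder [10] and Meron and Feder [11], who bound the per-symbol redundancy in terms of $S$. For clocked machines, Braverman, Garg and Woodruff [12] showed that detecting a bias of order $n^{-1/2}$ takes polynomially many states. Braverman, Garg and Zamir [13] extended this to biases $n^{-c}$ with $c>1/3$. These results concern rates or polynomial orders. To our knowledge, the memory needed to attain $C(n)$ to within $o(1)$ has not been determined in the literature.

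Our converses begin as in [1]: the golden formula forces a near-optimal scheme to be close to the output of the Jeffreys input. We then describe a machine by point masses that split and merge, a picture suggested by the mass-movement problems of Paterson et al. [14]. Combining a weak-type singular integral bound with positivity is an idea from geometric measure theory [15], [16]. Our receiver learns digits from the least significant upward, as in Kitaev's phase estimation [17]. Our binary coder uses a nonlinear form of the count rescaling familiar from arithmetic coding [18].

### A. Main Contributions and Outline

Theorems 1 and 2 give the following necessary and sufficient conditions, for every fixed $d$.

| Distance from $C(n)$ | Receiver | Coder |
|---|---|---|
| $O(1)$ | $S=\Omega(n^{d/2})$ | $S=\Omega(n^d)$ |
| $o(1)$ | $S/n^{d/2}\to\infty$ | $S\ge(1-o(1))\tau_n$ |

Theorem 3 gives the exact leading cost just below the coding threshold for $d=1$.

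Section II collects background, and Section III states the results. Section IV proves the weak-type inequality. Section V contains the remaining proofs, and Section VI lists open questions.

### B. Notation

Logarithms are natural and $\mathsf D$ is relative entropy. We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set. The covariance of one trial is $\Sigma_x$, and $v=\det\Sigma_x=x_0x_1\cdots x_d$. The letter $\mathcal K$ denotes a compact subset of the interior of $\mathcal X$. The relation $a\lesssim b$ means $a=O(b)$. Constants may depend on $d$ and $\mathcal K$, but never on the machine.

## II. Preliminaries

### A. The Reference Input

Let $X_r$ have the Jeffreys density $f_r=v^{-1/2}/\int_{\mathcal X}v^{-1/2}dx$, and let $Y_r$ be its output after $n$ trials. By [4],
$$C(n)=I(X_r;Y_r)+o(1)=\frac d2\log\frac n{2\pi e}+\log\int_{\mathcal X}v^{-1/2}dx+o(1).\tag{1}$$
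The capacity-achieving output $P_{Y^*}$ satisfies the KKT inequality and the golden-formula bound
$$\mathsf D(P_{Y_n|X=x}\|P_{Y^*})\le C(n),\qquad \mathsf D(P_{Y_n}\|P_{Y^*})\le C(n)-I(X;Y_n).\tag{2}$$

Any law $Q$ for $Y_n$ can be spread uniformly over each type class. The resulting conditional probabilities depend only on $(t,Y_t)$. This gives a $\tau_n$-state coder whose redundancy at $x$ is $\mathsf D(P_{Y_n|X=x}\|Q)$.

The posterior mean of $X_r$ is $\hat X_t=(Y_t+\frac12\mathbf 1)/(t+\frac{d+1}2)$. For any coder, put
$$\delta_t(x)=\mathbb E_x\mathsf D\big(\hat X_t\|q_t(M_t)\big),\qquad\delta_t=\int\delta_t(x)f_r(x)\,dx.$$
Its redundancy averaged over $X_r$ equals $I(X_r;Y_r)+\sum_{t<n}\delta_t$. Hence its worst-case redundancy is at least
$$C(n)+\sum_{t<n}\delta_t-o(1).\tag{3}$$

### B. Positions of States

Fix a machine and $x$. A state $m$ with $p_t(m)=\mathbb P_x[M_t=m]>0$ has *position*
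$$y_t(m)=\mathbb E_x[Y_t\mid M_t=m].$$
Write
$$V_t=y_t(M_t),\qquad\Delta_t=V_t+Z_{t+1}-V_{t+1},\qquad\ell_t=\ell_t(x)=\mathbb E_x|Y_t-V_t|^2.$$
We have $V_t+Z_{t+1}=\mathbb E_x[Y_{t+1}\mid M_t,Z_{t+1}]$, and $M_{t+1}$ is a function of $(M_t,Z_{t+1})$. Therefore,
$$\mathbb E_x[\Delta_t\mid M_{t+1}]=0,\qquad\ell_{t+1}-\ell_t=\mathbb E_x|\Delta_t|^2.\tag{4}$$

A coder also gives each state a position that does not depend on $x$:
$$\bar y_t(m)=\big(t+\tfrac{d+1}2\big)q_t(m)-\tfrac12\mathbf 1,\qquad \bar V_t=\bar y_t(M_t).$$
Orthogonality and Pinsker's inequality give
$$\ell_t+\mathbb E_x|V_t-\bar V_t|^2=\mathbb E_x|Y_t-\bar V_t|^2\le2(t+d)^2\delta_t(x).\tag{5}$$
Since $\ell_t$ is nondecreasing, for $T<n$,
$$\int\ell_Tf_r\,dx\le\frac{2(n+d)^2}{n-T}\sum_{t=T}^{n-1}\delta_t.\tag{6}$$

### C. Gaussian Approximation

Let $\Lambda(u)=\prod_{a=1}^d(1-|u_a|)_+$, and define the probability densities
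$$h_t(u)=\mathbb E_x\Lambda(u-V_t),\qquad h_t^*(u)=\mathbb E_x\Lambda(u-Y_t).$$
Let $\phi_t=\phi_{t,x}$ be the $\mathcal N(tx,t\Sigma_x)$ density. As $t\to\infty$,
$$\sup_{x\in\mathcal K}\|h_t^*-\phi_t\|_\infty=o(t^{-d/2}),\tag{7}$$
$$\sup_{z\in\mathbb R^d}\int_{\mathcal K}\phi_{t,x}(z)\,dx\le(1+o(1))\,t^{-d}.\tag{8}$$
Equation (7) is the local limit theorem, since $h_t^*$ interpolates the pmf of $Y_t$. For (8), substitute $w=(z-tx)/\sqrt t$. The rescaled integrand has a uniform Gaussian majorant, and $\Sigma_x$ varies by $O(t^{-1/2})$ over bounded sets of $w$.

### D. Two Known Results

**Lemma 1** (Calderón–Zygmund theorem [19, Ch. III]). *Let $\rho(g-g')$ be a metric on $\mathbb Z^{d+1}$ for which counting measure is doubling. Suppose that convolution with $H$ is bounded on $\ell^2$, and that*
$$\sup_{g'\ne0}\ \sum_{g:\,\rho(g)>4\rho(g')}|H(g+g')-H(g)|<\infty.\tag{9}$$
*Then $\#\{|H*L|>\lambda\}\le c\|L\|_1/\lambda$ for all $L\in\ell^1$ and $\lambda>0$. The constant $c$ depends only on the doubling constant, the $\ell^2$ bound and the bound in (9).*

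**Lemma 2** (Braess and Sauer [20]). *Let $d=1$. Put $a_0=\frac12$, $a_1=1$ and $a_y=\frac34$ for $y\ge2$, and let $q_t^{\rm BS}(y)=(y+a_y)/(t+a_y+a_{t-y})$. Then*
$$\sup_{x\in[0,1]}\mathbb E_x\mathsf D\big(x\|q_t^{\rm BS}(Y_t)\big)=\frac{1+o(1)}{2t}.$$

## III. Main Results

### A. The Threshold for Receivers

**Theorem 1.** *Fix $d\ge1$. There is a constant $c_d$ such that, for all $n,S\ge1$,*
$$\min\{\log S,C(n)\}-c_d\le C(n,S)\le\min\{\log S,C(n)\}.\tag{10}$$
*Moreover, $C(n)-C(n,S_n)\to0$ if and only if $S_n/n^{d/2}\to\infty$.*

*Proof.* See Section V-A. ∎

### B. The Threshold for Coders

**Theorem 2.** *Fix $d\ge1$. For every sequence $S_n$:*

- *$R(n,S_n)-C(n)\to0$ if and only if $\liminf S_n/\tau_n\ge1$;*
- *$R(n,S_n)-C(n)$ is bounded if and only if $\liminf S_n/\tau_n>0$.*

*Proof.* See Section V-B. ∎

### C. The Cost Just Below the Threshold

**Theorem 3.** *Let $d=1$. Let $\underline F(\varepsilon)$ and $\overline F(\varepsilon)$ be the lower and upper limits of $R(n,\lfloor(1-\varepsilon)n\rfloor)-C(n)$ as $n\to\infty$. Then*
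$$\lim_{\varepsilon\downarrow0}\frac{\underline F(\varepsilon)}{\varepsilon^4}=\lim_{\varepsilon\downarrow0}\frac{\overline F(\varepsilon)}{\varepsilon^4}=\frac1{3\pi^2}.$$

*Proof.* See Sections V-C and V-D. ∎

Three comments help to interpret these results.

- By (10), reading the trials one at a time costs a receiver only a bounded amount of information, compared with any $S$-valued function of the whole block.
- The redundancy–capacity identity breaks down under a memory constraint. If $n^{d/2}\ll S\ll n^d$, then $C(n,S)=C(n)-o(1)$, whereas $R(n,S)-C(n)\to\infty$.
- The constructions are deterministic and use the clock. The converses also cover time-invariant machines. They extend to randomized machines by conditioning on the random seed, since the coding bounds are proved for the Jeffreys average in (3).

## IV. On the Approximation of Counts by Finite-State Machines

A bound $\ell_t=o(n)$ at one time says only that $V_t$ and $Y_t$ agree at scale $\sqrt n$. The next theorem shows that, for a machine, it forces their laws to agree at scale $1$ at most earlier times.

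**Theorem 4.** *For every machine, $x\in\mathcal K$, $T\ge1$ and $\lambda>0$,*
$$\sum_{t=0}^T\big|\{u\in\mathbb R^d:|h_t(u)-h_t^*(u)|>\lambda\}\big|\le\frac{c\,\ell_T}{v\lambda}.\tag{11}$$
*The constant depends only on $\mathcal K$. For $d=1$, one absolute constant works for all $x\in(0,1)$.*

*Proof.* All constants below are absolute when $d=1$. Let $b_t$ be the pmf of $Y_t$, and let $\nabla_ag(u)=g(u)-g(u-\mathbf e_a)$.

*Step 1: a discrete heat equation.* Let $\varphi$ be the convolution of $\Lambda$ with a smooth, compactly supported probability density. In one dimension, $\Lambda'=\nabla\mathbf 1_{[-1,0]}$, and $\Lambda''$ is $\nabla^2$ applied to a unit mass at $-1$. Hence, in every dimension,
$$\partial_a\partial_b\varphi=\nabla_a\nabla_b\varphi_{ab}$$
for some probability densities $\varphi_{ab}$.

Put $k_t(u)=\mathbb E_x\varphi(u-V_t)$. Then $(b_1*k_t)(u)=\mathbb E_x\varphi(u-V_{t+1}-\Delta_t)$. Expand in $\Delta_t$. The linear term vanishes by (4), so
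$$k_{t+1}=b_1*k_t-\sum_{a,b}\nabla_a\nabla_bL_t^{ab},$$
where
$$L_t^{ab}(u)=\int_0^1(1-\theta)\,\mathbb E_x\big[\Delta_{t,a}\Delta_{t,b}\,\varphi_{ab}(u-V_{t+1}-\theta\Delta_t)\big]d\theta.$$
Iterating from $k_0=\varphi$ and using (4) again,
$$b_t*\varphi-k_t=\sum_{a,b}\sum_{s<t}(\nabla_a\nabla_bb_{t-1-s})*L_s^{ab},\qquad\sum_{s<T}\|L_s^{ab}\|_1\le\frac{\ell_T}2.\tag{12}$$

It suffices to show that Lemma 1 applies, with uniform constants, to
$$H(t,z)=v\,\nabla_a\nabla_bb_t(z)\,\mathbf 1\{t\ge0\}.$$
Indeed, we can then apply it to (12) on each coset $u+\mathbb Z^d$ and integrate over $u\in[0,1)^d$. This gives (11) with $\varphi$ in place of $\Lambda$. Letting $\varphi\to\Lambda$ uniformly and using Fatou's lemma gives (11).

*Step 2: kernel estimates.* For $|\theta|\le1$ and $\omega\in[-\pi,\pi]^d$,
$$\big|\mathbb E_xe^{(\theta+i\omega)\cdot Z_1}\big|\le\exp\big(\theta\cdot x+c_1v|\theta|^2-c_2v|\omega|^2\big).\tag{13}$$
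To see this, tilt $x$ by $\theta$. The tilted probabilities $x'_a$ are within constant factors of $x_a$, which bounds the Hessian of the log moment generating function by $O(v)$. The tilted characteristic function has squared modulus at most $1-4\sum_{a\ge1}x'_0x'_a\sin^2(\omega_a/2)$.

Since $\sum_{t\ge0}v|\omega|^2e^{-c_2vt|\omega|^2}\lesssim1$, Plancherel's theorem in $z$ and Young's inequality in $t$ give the $\ell^2$ bound.

Let $\sigma_t=\sqrt{1+vt}$. Apply Fourier inversion with $\theta$ of length $1/\sigma_t$ in the direction of $z-tx$. Each difference contributes a factor $O(|\theta|+|\omega|)$. Thus, for any product $\nabla^j$ of $j\le3$ differences,
$$|\nabla^jb_t(z)|\lesssim\sigma_t^{-d-j}e^{-|z-tx|/\sigma_t}.\tag{14}$$

*Step 3: condition (9).* Take $\rho(t,z)=\sqrt{v|t|}+|z-tx|$. A ball of radius $r$ has order $(1+r^2/v)(1+r)^d$ points, so counting measure is doubling. For $d=1$ and small $r$, the lower estimate follows by counting the points $(t,0)$ if $x\le\frac12$, and $(t,t)$ otherwise.

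Let $g'=(s,w)$ with $s\ge0$, and put $r=\rho(g')$. For $t\ge0$,
$$H(t+s,z+w)=\mathbb E_xH(t,z+w-Y_s),\qquad\mathbb E_x|w-Y_s|\lesssim r.$$
By (14) with $j=3$, the terms of (9) with $vt\ge r^2$ sum to at most a constant times
$$r\sum_{vt\ge r^2}v\sigma_t^{-3}\lesssim1.$$

Every other nonzero term has $v|t|\le r^2$. If also $\rho(t,z)>3r$, then both $|z-tx|$ and $|z+w-(t+s)x|$ exceed $r$. By (14) with $j=2$, these terms sum to at most a constant times
$$\sum_{0\le vt\le2r^2}v\sigma_t^{-2}e^{-r/(2\sigma_t)}\lesssim\frac{v+2r^2}{1+r^2}\lesssim1.$$
If $s<0$, replace $(g,g')$ by $(g+g',-g')$, noting that $\rho(g)>4r$ implies $\rho(g+g')>3r$. This verifies (9). ∎

## V. Proofs

### A. Proof of Theorem 1

We need an estimator whose working memory is comparable to the size of its output.

**Lemma 3.** *For every power of two $N$, there is a machine with at most $2^{10}N$ states that reads at most $2^{10}N^2$ Bernoulli$(x)$ trials and outputs $\tilde X\in\{0,1/N,\dots,1\}$ with $\mathbb E_x(\tilde X-x)^4\le2N^{-4}$ for all $x\in[0,1]$.*

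*Proof.* Let $2^J=4N$. After level $j\le J$, the machine holds an integer residue $r_j$ modulo $2^j$, starting from $r_0=0$.

At level $j$, it uses $n_j=2^{10}jN^24^{-j}$ fresh trials and counts their successes modulo
$$W_j=2^jn_j/N=2^{10}jN2^{-j}\le2^9N.$$
Both numbers are integers. If $U_j$ is $N$ times the sample mean, this count determines $U_j$ modulo $2^j$. The new residue $r_j$ is whichever of $r_{j-1}$ and $r_{j-1}+2^{j-1}$ is nearer to $U_j$ modulo $2^j$.

Give each possible value of $r_{j-1}$ its own time slot of length $n_j$, and let the machine idle in the other slots. While it counts, the clock identifies $r_{j-1}$. Level $j$ therefore needs at most $2^{j-1}+W_j+2^j\le2^{10}N$ states. The total time is $\sum_j2^{j-1}n_j\le2^{10}N^2$. Finally, represent $r_J$ in $(-3N/2,5N/2]$, clip it to $[0,N]$, and divide by $N$.

Say that level $j$ fails if $|U_j-Nx|>2^j/16$. By Hoeffding's inequality, this has probability at most $2e^{-8j}$. Let $i$ be the last failing level, or $0$ if there is none. We claim that $N|\tilde X-x|\le2^i$.

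This is clear if $i=J$. Otherwise, some integer $k\equiv r_{i+1}\pmod{2^{i+1}}$ satisfies
$$|k-Nx|\le\big(\tfrac14+\tfrac1{16}\big)2^{i+1}=\tfrac582^i.$$
For $j\ge i+2$, we have $|U_j-k|\le\frac7{32}2^j<\frac142^j$, so inductively $r_j\equiv k\pmod{2^j}$. Since $k\in[-5N/4,9N/4]$, the final representative is $k$, which proves the claim. Hence
$$N^4\,\mathbb E_x(\tilde X-x)^4\le1+2\sum_{j\ge1}16^je^{-8j}\le2.\qquad∎$$

The converse uses a qualitative, total-variation counterpart of [1, Thm. 5].

**Lemma 4.** *Along any sequence $n\to\infty$, inputs with $O(n^{d/2})$ mass points cannot satisfy $\|P_{Y_n}-P_{Y_r}\|_1\to0$.*

*Proof.* Suppose they do. Let $\nu_x$ be $n^{d/2}$ times the law of $\sqrt n(X-x)$, and let $w(u)=(1+|u|)^{-d-1}$. Consider three functions of $x$: the integral $\int w\,d\nu_x$, the number of atoms of $\nu_x$ in the unit ball, and
$$n^{d/2}\sum_y|P_{Y_n}(y)-P_{Y_r}(y)|\,w\Big(\frac{y-nx}{\sqrt n}\Big).$$
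Their integrals over a fixed closed ball in the interior of $\mathcal X$ are $O(1)$, $O(1)$ and $o(1)$. Choose $x_n$ in that ball at which the same three estimates hold.

Along a subsequence, $x_n\to x^*$ and $\nu_{x_n}\to\nu$ vaguely. The measure $\nu$ is tempered, and its support meets the open unit ball in a finite set.

For $g\in C_c(\mathbb R^d)$, compute the limit of $n^{d/2}\mathbb E\,g((Y_n-nx_n)/\sqrt n)$ in two ways. Conditioning on $X$ gives $\int(g*\phi)\,d\nu$, where $\phi$ is the $\mathcal N(0,\Sigma_{x^*})$ density. Here the central limit theorem applies on bounded sets, and Hoeffding's inequality controls the tails. Alternatively, the third estimate lets us replace $Y_n$ by $Y_r$. Stirling's formula gives $P_{Y_r}(y)\sim n^{-d}f_r(y/n)$, so the limit is $f_r(x^*)\int g$.

Thus $\nu*\phi$ is a positive constant. The Fourier transform of $\phi$ has no zeros, so $\nu$ is a positive multiple of Lebesgue measure. This is a contradiction. ∎

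*Proof of Theorem 1.* The upper bound in (10) follows from $H(M_n)\le\log S$ and data processing.

For the lower bound, apply Lemma 3 to the $d$ coordinates in turn. This uses $O(N^d)$ states and $O(N^2)$ trials. For uniform $X$, the Gaussian maximum-entropy bound gives $I(X;M_n)\ge d\log N-O(1)$. Take the largest admissible $N$ and use (1). If no $N$ is admissible, the minimum in (10) is bounded.

Next, suppose $S_n/n^{d/2}\to\infty$. Fix $\eta\in(0,1)$, an integer $b$, and $\mathcal K$ of positive volume. Put $m=\lfloor(1-\eta)n\rfloor$, $k=\lceil\sqrt n/b\rceil$ and $W=b^2k$. The receiver proceeds as follows.

1. It counts each coordinate of $Y_m$ modulo $W$.
2. It retains only the residues modulo $W$ of $Y'=k\lfloor Y_m/k\rfloor$. These take $b^{2d}$ values.
3. It uses the remaining trials to obtain $\tilde X$ from Lemma 3, with $N$ of order $\sqrt{\eta n}$.
4. It lets $\hat Y_a$ be the integer congruent to $Y'_a$ modulo $W$ that is nearest to $m\tilde X_a$.

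This takes $O_b(n^{d/2})\le S_n$ states for large $n$. Let $\Xi=|m\tilde X_a-Y'_a|$, so that $\mathbb E_x\Xi^4=O_\eta(n^2)$. We have $\hat Y_a=Y_a'$ when $\Xi<W/2$, and always $|\hat Y_a-Y_a'|\le2\Xi$. Therefore, $\mathbb E_x|\hat Y-Y_m|^2=O_\eta(n/b^2)$ for large $n$.

Let $X$ have density $f\propto v^{-1/2}\mathbf 1_{\mathcal K}$. By (8), the function $x\mapsto m^d\phi_{m,x}(\hat Y)$ has integral at most $1+o(1)$ over $\mathcal K$. Using it as a trial posterior gives
$$I(X;M_n)\ge\mathbb E\log\frac{m^d\phi_{m,X}(\hat Y)}{f(X)}-o(1)\ge\frac d2\log\frac m{2\pi e}+\log\int_{\mathcal K}v^{-1/2}dx-O_\eta(1/b)-o(1).$$
Let $n\to\infty$, then $b\to\infty$, and finally let $\eta\to0$ and let $\mathcal K$ exhaust the interior. By (1), the gap vanishes.

Conversely, suppose that the gap vanishes and that $S_n=O(n^{d/2})$ along a subsequence. By Carathéodory's theorem, any input can be replaced by one with at most $S_n+1$ points without changing $P_{M_n}$ or $H(M_n|X)$. We obtain such inputs with $I(X;Y_n)\ge C(n)-o(1)$. By (1), (2) and Pinsker's inequality, both $P_{Y_n}$ and $P_{Y_r}$ approach $P_{Y^*}$ in total variation. This contradicts Lemma 4. ∎

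### B. Proof of Theorem 2

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all large $n$, every coder with $S\le(1-\varepsilon)\tau_n$ states satisfies $\sum_{n/2\le t<n}\delta_t\ge c_\varepsilon$.*

*Proof.* Suppose that the sum tends to zero along a sequence of such coders. Fix $\mathcal K$ and $\frac12<\alpha<\alpha'<1$, and put $T=\lfloor\alpha'n\rfloor$. Since $f_r$ is bounded below, (5) and (6) give
$$\int\ell_T\,dx=o(n),\qquad\sum_{n/2\le t<n}\int\mathbb E_x|Y_t-\bar V_t|^2dx=o(n^2).$$

Apply Theorem 4 with $\lambda=\lambda_nn^{-d/2}$, where $\lambda_n\to0$ sufficiently slowly. By averaging over time and using (7), we find $t\in[\alpha n,T]$ with the following property. Uniformly for $x\in\mathcal K$ outside a set of volume $o(1)$:

- $|h_t-\phi_t|=o(n^{-d/2})$ outside a set of volume $o(n^{d/2})$;
- $\mathbb E_x|Y_t-\bar V_t|^2=o(n)$.

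Fix such an $x$. The first property gives $\int(\phi_t-h_t)_+=o(1)$. Both functions are probability densities, so also $\int(h_t-\phi_t)_+=o(1)$.

Fix $\eta>0$, and call $m$ *heavy* if $p_t(m)>\phi_t(y_t(m))+\eta n^{-d/2}$. The function $\phi_t$ is $O(n^{-d/2})$ and has Lipschitz constant $O(n^{-(d+1)/2})$. For heavy $m$ and large $n$, it follows that
$$p_t(m)\Lambda(u-y_t(m))-\phi_t(u)\ge c_\eta\,p_t(m)$$
on a ball about $y_t(m)$ whose radius depends only on $\eta$ and $\mathcal K$. For nonnegative numbers, $(\sum_i a_i-b)_+\ge\sum_i(a_i-b)_+$. Hence the heavy states have total probability $O_\eta\big(\int(h_t-\phi_t)_+\big)=o(1)$.

By the second property and (5), $n^{d/2}(\phi_t(V_t)-\phi_t(\bar V_t))\to0$ in probability. Also, $n^{d/2}\phi_t(\bar V_t)$ is bounded away from zero in probability, since $\mathbb E_x|\bar V_t-tx|^2=O(n)$. As $\eta$ is arbitrary,
$$p_t(M_t)\le(1+o(1))\,\phi_t(\bar V_t)$$
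with probability $1-o(1)$. Summing over states,
$$\sum_m\phi_{t,x}(\bar y_t(m))\ge1-o(1).$$

The points $\bar y_t(m)$ do not depend on $x$. Integrating and using (8) gives $S\ge(|\mathcal K|-o(1))\alpha^dn^d$. Taking $\alpha$ close to $1$ and $|\mathcal K|$ close to $1/d!$ contradicts $S\le(1-\varepsilon)\tau_n$. ∎

*Proof of Theorem 2.* Necessity in the first statement follows from (3) and Proposition 1.

For the second, suppose $S_n/\tau_n\to0$ along a subsequence. For any fixed $J$, apply Proposition 1 with $\varepsilon=\frac12$ at the horizons $\lfloor n2^{-j}\rfloor$, $0\le j<J$. The time windows are disjoint, so $\sum_t\delta_t\ge Jc_{1/2}$ eventually. By (3), the excess is unbounded.

For sufficiency, let $m\le n$ be maximal with $\tau_m\le S$. Use the optimal counting coder of horizon $m$ for the first $m$ trials. For all later trials, use $(Y_m+\mathbf 1)/(m+d+1)$. A binomial$(m,p)$ variable $B$ satisfies $\mathbb E[p/(B+1)]\le1/(m+1)$. By Jensen's inequality, each later trial therefore costs at most $\log\frac{m+d+1}{m+1}$. Thus
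$$R(n,S)\le C(m)+\frac{d(n-m)}{m+1}\le C(n)+\frac{d(n-m)}{m+1}.$$
The two hypotheses give $m/n\to1$ and $\liminf m/n>0$, respectively. ∎

### C. Proof of Theorem 3: Lower Bound

Here $d=1$ and $v=x(1-x)$. We will show that spacing the positions $1+g$ apart increases $\ell_t$ by about $vg^2$ per trial.

Fix $\eta\in(0,\frac1{100})$, $A\ge1$ and $\gamma\in(0,\frac12)$. Terms $o(1)$ refer to $n\to\infty$ with these parameters fixed. They are uniform over coders, $x\in[\gamma,1-\gamma]$ and $n/2\le t<n$. Constants $c_\eta$ depend only on $\eta$.

The *window* is $\{u:|u-tx|\le2A\sqrt{tv}\}$. Let $\beta_t$ be the $\phi_t$-measure of the part of the window where $|h_t-\phi_t|>\eta\phi_t/8$. Define $\kappa_t\ge0$ by
$$v\kappa_t^2=\mathbb E_x\big[\Delta_t^2\,\mathbf 1\{|\Delta_t|\le1,\ V_t\text{ is in the window}\}\big].$$

**Lemma 5.** *For $n/2\le t<n$,*
$$\delta_t(x)\ge\frac{1-o(1)}{2n^2}\sum_{n/2\le s<t}\kappa_s^2,\tag{15}$$
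$$\mathbb E_x\min\Big\{1,\frac{(V_t-\bar V_t)^2}{tv}\Big\}\le3n\,\delta_t(x)+o(1).\tag{16}$$

*Proof.* Let $\Psi(y)$ be the negative binary entropy of $(y+\frac12)/(t+1)$. Then
$$\delta_t(x)=\mathbb E_x[\Psi(Y_t)-\Psi(V_t)]+\mathbb E_x\mathsf D\Big(\tfrac{V_t+1/2}{t+1}\,\Big\|\,\tfrac{\bar V_t+1/2}{t+1}\Big),$$
and both terms are nonnegative.

Put $\Psi_s(y)=\mathbb E_x\Psi(y+Y_{t-s})$ for $y\in[0,s]$. By telescoping and (4), the first term equals
$$\sum_{s<t}\mathbb E_x\big[\Psi_{s+1}(V_{s+1}+\Delta_s)-\Psi_{s+1}(V_{s+1})-\Psi'_{s+1}(V_{s+1})\Delta_s\big].$$
Each integrand is nonnegative by convexity. Moreover, $\Psi_s''(y)\ge(1-o(1))/(n^2v)$ whenever $y=sx+O(\sqrt n)$. Keeping only the events that define $\kappa_s$ proves (15).

With probability $1-o(1)$, we have $|V_t-tx|\le n^{3/4}$. On this event, the divergence in the second term is at least $\frac1{3n}\min\{1,(V_t-\bar V_t)^2/(tv)\}$ for large $n$. This follows from Taylor's formula when $|V_t-\bar V_t|\le\sqrt{tv}$, and from monotonicity beyond that distance. This proves (16). ∎

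**Lemma 6.** *There are numbers $s_t=s_t(x)\in[0,1]$ such that, for $n/2\le t<n$,*
$$1-\sum_m\phi_t(\bar y_t(m))\le(1+3\eta)\kappa_t+\frac{s_{t+1}-s_t}4+c_\eta\mathcal E_t+o(1),\tag{17}$$
*where*
$$\mathcal E_t=e^{-A^2/2}+\beta_t+\frac{\ell_{t+1}-\ell_t+\sqrt{n\delta_t(x)}}v.$$

*Proof.* Let $K=K_0/v$, where $K_0\ge4$ will depend only on $\eta$. Call a state *solid* if $Kp_t(m)\ge\phi_t(y_t(m))$. Let $\lambda_t$ be the total probability of the other states, and put
$$h^\circ(u)=\sum_{m\text{ solid}}p_t(m)\Lambda(u-y_t(m)),\qquad N_t=\sum_{m\text{ solid}}\phi_t(y_t(m)).$$
Within the window, bounded changes of $u$ or $t$ change $\phi_t(u)$ by a factor $1+o(1)$.

*Step 1: good points.* Call $u$ *good* if $|u-tx|\le A\sqrt{tv}$ and $|h^\circ-\phi_t(u)|\le\eta\phi_t(u)$ throughout $[u-4,u+4]$.

Let $\mathcal B$ be the part of the window where $|h^\circ-\phi_t|>\eta\phi_t/4$. By Markov's inequality, its $\phi_t$-measure is at most $\beta_t+8\lambda_t/\eta$.

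Suppose that $|u-tx|\le A\sqrt{tv}$ and $|\mathcal B\cap[u-7,u+7]|<c\eta$, for a small absolute constant $c$. Every point of $[u-6,u+6]$ is then within $c\eta$ of a point where $|h^\circ-\phi_t(u)|\le\eta\phi_t(u)/2$. So the solid mass in that interval is $O(\phi_t(u))$, and $h^\circ$ is $O(\phi_t(u))$-Lipschitz on $[u-5,u+5]$. For small enough $c$, the point $u$ is good.

By Fubini's theorem and Markov's inequality, the good points have $\phi_t$-measure at least
$$1-2e^{-A^2/2}-c'_\eta(\beta_t+\lambda_t),\tag{18}$$
where $c'_\eta$ does not depend on $K$. Set $K_0=\max\{4,c'_\eta\}$.

*Step 2: gaps.* Order the solid states by position, breaking ties arbitrarily. A *gap* is the interval $[a,b]$ between two consecutive states. Write its length as $1+g$. Call it *short* if its length is at most $\frac12$. Call it *long* if $g>0$ and it contains a good point. Let
$$\sigma_t=\sum_{\text{short}}\phi_t(a),\qquad s_t=\min\{1,\sigma_t\}.$$

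If $u$ is good, then $h^\circ(u\pm1)>0$. So $u$ lies in a gap, and every such gap is contained in $(u-2,u+2)$. For a long gap, only states at or to the left of $a$ contribute to $h^\circ(a+g)$. This gives $h^\circ(a+g)\le(1-g)_+h^\circ(a)$, and therefore $g\le2\eta$.

Covering the good points by gaps shows that (18) is at most
$$N_t-\frac{\sigma_t}2+\sum_{\text{long}}g\,\phi_t(a)+o(1).\tag{19}$$
Also, $\sum_{\text{long}}\phi_t(a)\le1+o(1)$, because these gaps have disjoint interiors and length greater than one.

*Step 3: four classes of long gaps.*

(i) *An adjacent gap is short.* The sum of $\phi_t(a)$ over this class is at most $3\sigma_t$.

For any other long gap, only its end states $m$ and $m'$ contribute to $h^\circ$ at the midpoint. If $u$ is a good point of the gap, their probabilities sum to at least $2(1-\eta)\phi_t(u)$, and each is at most $(1+\eta)\phi_t(u)$. So each is at least $(1-4\eta)\phi_t(a)$.

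Consider the transition from the left state $m$ on input $1$, and from the right state $m'$ on input $0$. They give $V_t+Z_{t+1}$ the values $a+1$ and $b$, which differ by $g$. Each has probability at least $v\phi_t(a)/2$. No transition is assigned to two gaps.

(ii) *One of these transitions has $|\Delta_t|>\frac18$.* By (4), the sum of $\phi_t(a)$ over this class is at most $128(\ell_{t+1}-\ell_t)/v$.

(iii) *Both have $|\Delta_t|\le\frac18$, and they lead to different states.* These states are solid at time $t+1$, since $K_0\ge4$. Their positions lie in $[a+\frac78,b+\frac18]$, so this interval contains a short gap at time $t+1$. The intervals are disjoint for different long gaps. The sum of $\phi_t(a)$ over this class is therefore at most $2s_{t+1}$.

(iv) *Both have $|\Delta_t|\le\frac18$, and they lead to the same state.* The two values of $\Delta_t$ differ by $g$. Since
$$\min_z\{xz^2+(1-x)(z+g)^2\}=vg^2,$$
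the gap contributes at least $(1-4\eta)g^2\phi_t(a)$ to $\kappa_t^2$. By Cauchy–Schwarz, the sum of $g\,\phi_t(a)$ over this class is at most $(1+3\eta)\kappa_t$ for large $n$.

Use $g\le2\eta$ in classes (i)–(iii), and compare (18) with (19). Since $K\ge c_\eta'$,
$$1-N_t-K\lambda_t\le(1+3\eta)\kappa_t+\frac{s_{t+1}-s_t}4+c_\eta\mathcal E_t+o(1).\tag{20}$$

*Step 4: passing to $\bar y_t$.* We have $N_t+K\lambda_t=\sum_m\min\{\phi_t(y_t(m)),Kp_t(m)\}$. Consequently,
$$\sum_m\phi_t(\bar y_t(m))\ge N_t+K\lambda_t-K\,\mathbb E_x\Big(1-\frac{\phi_t(\bar V_t)}{\phi_t(V_t)}\Big)_+.$$
The variable inside the expectation is at most
$$\Big(1+\frac{|V_t-tx|}{\sqrt{tv}}\Big)\min\Big\{1,\frac{|V_t-\bar V_t|}{\sqrt{tv}}\Big\}.$$
By Cauchy–Schwarz, $\mathbb E_x(V_t-tx)^2\le tv$ and (16), its mean is at most $2\sqrt{3n\delta_t(x)}+o(1)$. Together with (20), this proves (17). ∎

*Proof of the lower bound.* Fix $\eta$ and a small $\varepsilon>0$. Take
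$$S=\lfloor(1-\varepsilon)n\rfloor,\quad T=\lfloor(1-\eta\varepsilon)n\rfloor,\quad\gamma=\varepsilon^{6/5},\quad A=\log(1/\varepsilon).$$
By (3), it suffices to bound $\sum_{t<n}\delta_t$ from below, and we may assume that this sum is at most $\varepsilon^4$. Below, integrals in $x$ run over $[\gamma,1-\gamma]$, and unmarked sums run over $S\le t<T$.

We first bound the error terms. On the windows, the values of $\phi_t$ lie in $O(A^2)$ dyadic ranges $(\lambda,2\lambda]$. For each range, apply (7) and Theorem 4 at level $\eta\lambda/16$. For large $n$, this gives $\sum\beta_t\le c_\eta A^2\ell_T/v$.

Since $f_r=1/(\pi\sqrt v)$, inequality (6) and Cauchy–Schwarz give
$$\int\frac{\ell_T}v\,dx\le c_\eta\gamma^{-1/2}\varepsilon^3n,$$
$$\sum\int\frac{\sqrt{n\delta_t(x)}}v\,dx\le(n\varepsilon^4)^{1/2}\Big(\varepsilon n\int\pi v^{-3/2}dx\Big)^{1/2}\le c_\eta\gamma^{-1/4}\varepsilon^{5/2}n.$$
With our choice of $A$ and $\gamma$, it follows that
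$$\sum\Big(2\gamma+\int\mathcal E_t\,dx\Big)\le c_\eta\varepsilon^{11/5}n.\tag{21}$$

Put $w_t=(t-S)/n$ and
$$B_0=\frac1n\sum\Big(1-\frac tn\Big)w_t^2,\qquad B_1=\frac1n\sum\Big(1-\frac tn\Big)\Big(\int\kappa_t\,dx\Big)^2.$$
By (8), the integral of the left side of (17) is at least
$$1-2\gamma-S/t-o(1)\ge w_t-2\gamma-o(1).$$
Multiply the integrated inequality by $(1-t/n)w_t/n$ and sum over $t$. The factors $(1-t/n)w_t$ are at most $\varepsilon^2$ and have bounded total variation, so the terms $s_{t+1}-s_t$ contribute $O(1/n)$. By (21) and Cauchy–Schwarz,
$$B_0\le(1+3\eta)\sqrt{B_0B_1}+c_\eta\varepsilon^{21/5}+o(1).$$
Moreover,
$$B_0\to\int_{\eta\varepsilon}^\varepsilon r(\varepsilon-r)^2dr\ge(1-6\eta^2)\frac{\varepsilon^4}{12}.$$
Hence $\liminf B_1\ge(1-7\eta-c_\eta\varepsilon^{1/5})\,\varepsilon^4/12$.

Finally, $\int_0^1dx/f_r=\pi^2/8$, so $(\int\kappa_t\,dx)^2\le\frac{\pi^2}8\int\kappa_t^2f_r\,dx$. Integrating (15) against $f_r$ and summing over time gives
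$$\sum_{t<n}\delta_t\ge(1-o(1))\frac4{\pi^2}B_1.$$
Therefore,
$$\underline F(\varepsilon)\ge\big(1-7\eta-c_\eta\varepsilon^{1/5}\big)\frac{\varepsilon^4}{3\pi^2}.$$
Let $\varepsilon\to0$ and then $\eta\to0$. ∎

### D. Proof of Theorem 3: Upper Bound

Fix a smooth probability density $\psi$ supported in some interval $[\gamma,1-\gamma]$, with distribution function $\Psi$. Constants in this subsection may depend on $\psi$. Let $\varepsilon$ be small, and put $S=\lfloor(1-\varepsilon)n\rfloor$, $m=S-1$ and $B=\lceil\varepsilon^2n\rceil$.

*The machine.* Count exactly until time $m$. For $t\ge m$, define
$$k_t=B\Big\lceil\frac{t-m}B\Big\rceil,\qquad G_t(x)=tx-k_t\Psi(x).$$
For small $\varepsilon$, we have $G_t'\ge n/2$. So $G_t$ maps $[0,1]$ increasingly onto $[0,t-k_t]\subseteq[0,m]$.

The state is an integer $N_t\in[0,t-k_t]$, with $N_m=Y_m$. On reading $Z_{t+1}$, solve
$$(t+1)\xi-k_t\Psi(\xi)=N_t+Z_{t+1}$$
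for $\xi\in[0,1]$, and set $N_{t+1}=\lfloor G_{t+1}(\xi)\rfloor$. This uses at most $S$ states. It is ordinary counting except at the $O(1/\varepsilon)$ times when $k_t$ changes. For $t\ge m$, put $\xi_t=G_t^{-1}(N_t)$ and predict with $q_t^{\rm BS}(\lfloor t\xi_t\rfloor)$.

We claim that, uniformly in $x\in[0,1]$, these predictions have total redundancy at most
$$\frac12\log\frac nm+r(x)+o(1),\qquad r(x)=(1+c_\psi\varepsilon)\frac{\varepsilon^4}{24}\psi(x)^2.\tag{22}$$

*Near the endpoints.* Suppose $x\le\gamma/2$. Except with exponentially small probability, $Y_t/t\le\gamma$ for all $t\in[m,n]$. Since $\Psi$ is constant there, induction gives $t\xi_t=Y_t$. Every prediction costs $O(\log n)$, so (22) follows from Lemma 2. The same argument applies when $x\ge1-\gamma/2$, with $N_t=Y_t-k_t$.

*In the interior.* Let $x\in[\gamma/2,1-\gamma/2]$. On a block that starts at $t_1$ and on which $k_t$ is constant,
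$$G_t(\xi_t)-G_t(x)=G_{t_1}(\xi_{t_1})-G_{t_1}(x)+\sum_{i=t_1+1}^t(Z_i-x).\tag{23}$$
Between consecutive blocks, $\xi_t$ changes by $O(1/n)$. The number of blocks is bounded in $n$, so induction gives $\|\xi_t-x\|_{L^p}=O(n^{-1/2})$ for each fixed $p$ and $\varepsilon$.

Let $g(t)=G_t'(x)=t-k_t\psi(x)$. Since $G_t''=O(n)$, linearizing (23) introduces an error that is $O(1)$ in $L^2$. Taking second moments yields
$$\mathbb E_x(\xi_t-x)^2=v\,U(t)+o(1/n).$$
Here $U$ is the continuous function of real $t$ with $U(m)=1/m$ and $(g^2U)'=1$ inside each block. Since $g'=1$ there,
$$\Big(U-\frac1t\Big)'=\Big(\frac1g-\frac1t\Big)^2-\frac2g\Big(U-\frac1t\Big).$$
It follows that
$$0\le U(t)-\frac1t\le\int_m^t\Big(\frac1{g(s)}-\frac1s\Big)^2ds\le(1+O(\varepsilon))\,\psi(x)^2\,\frac{(t-m+B)^3}{3n^4}.$$
Taylor's formula, the moment bounds and the $O(\log n)$ bound on the loss show that the prediction at time $t$ costs $U(t)/2+o(1/n)$. Summing over $t$ proves (22).

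*Equalizing the redundancy.* Let $P_{Y^*}$ be the optimal output for $m$ trials. Code the first $m$ trials with the counting coder associated with
$$Q(y)\propto P_{Y^*}(y)\,e^{r(y/m)}.$$
By (2), its redundancy is at most
$$C(m)-\mathbb E_x\,r(Y_m/m)+\log\mathbb E\,e^{r(Y^*/m)}.$$
The middle expectation converges to $r(x)$ uniformly, by Bernstein's theorem. By (1) and (2), $\mathsf D(P_{Y_r}\|P_{Y^*})\to0$; see [1, Thm. 3] for a rate. Hence the last expectation converges to $\int e^rf_r\,dx$.

Adding (22) and using (1),
$$\overline F(\varepsilon)\le\log\int_0^1e^rf_r\,dx=(1+O(\varepsilon))\frac{\varepsilon^4}{24}\int_0^1\psi^2f_r\,dx.$$
Let $\varepsilon\to0$, and then let $\psi$ tend uniformly to $\frac8\pi\sqrt{x(1-x)}$. The last integral tends to $8/\pi^2$, so $\limsup_{\varepsilon\downarrow0}\overline F(\varepsilon)/\varepsilon^4\le1/(3\pi^2)$. ∎

## VI. Conclusion

For a fixed alphabet and clocked machines, we determined the memory needed to attain $C(n)$ in each of its two meanings. A receiver needs only slightly more than the square root of the number of types. A sequential coder needs asymptotically all of them. In the binary case, giving up a small fraction $\varepsilon$ of the types costs $\varepsilon^4/(3\pi^2)$ nats to leading order.

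Three questions are left open. The first is whether $\underline F(\varepsilon)=\overline F(\varepsilon)$ for every $\varepsilon\in(0,1)$, and what the common value is. The second is the analogue of Theorem 3 for $d\ge2$, where Theorem 4 still applies but the gap argument of Lemma 6 does not. The third is how the thresholds change when the clock must be stored in memory.
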